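# What the Sinkhorn Natural Gradient Computes: From Wasserstein to Gauss–Newton

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Sinkhorn Natural Gradient (SiNG) of Shen, Wang, Ribeiro and Hassani, which preconditions the training of a push-forward generative model with the Hessian of an empirical Sinkhorn divergence. It was proposed as a tractable alternative to the Wasserstein natural gradient, and we determine when the two agree.

For ReLU generators, we identify the limit of this Hessian as the sample size $n$ grows and the regularization $\gamma$ vanishes. A linear piece of rank $r$ follows the Wasserstein geometry when $\gamma\gg n^{-2/r}$, up to logarithms, and the Gauss–Newton geometry when $\gamma\ll n^{-2/r}$. We assume no density of the generated measure, no spectral gap and no regularity of the optimal velocity. For Lipschitz optimal velocities, we also give a finite-sample bound free of the ambient dimension.

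At the population level, we prove that the Sinkhorn metric converges to the Wasserstein metric at every compactly supported measure, provided the optimal velocity lies in $L^2\log L$. No weaker integrability condition suffices.

## 1 Introduction

Training an implicit generative model amounts to solving
$$\min_{\theta\in\Theta}F(\theta):=\mathcal F(\alpha_\theta),\qquad \alpha_\theta=(T_\theta)_\sharp\mu, \tag{1}$$
where $\Theta\subseteq\mathbb R^d$, $\mu$ is a latent law on $\mathbb R^{\bar q}$, and $T_\theta$ is a network with values in $\mathbb R^q$.

A natural gradient method preconditions $\nabla F$ by a metric pulled back from the space of measures [Amari, 1998]. Since $\alpha_\theta$ is usually singular, the Wasserstein metric is an attractive choice. It leads to the Wasserstein information matrix (WIM) and the Wasserstein Natural Gradient (WNG) [Li and Montúfar, 2018]. However, evaluating WIM means solving an elliptic equation weighted by $\alpha_\theta$. For a ReLU network, this measure lives on a union of pieces of different dimensions.

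Shen et al. [2020] avoid this equation by using the Hessian of the Sinkhorn divergence, called the Sinkhorn information matrix (SIM). Their algorithm, SiNG, uses its $n$-sample version (eSIM). They show that eSIM is computable and stable at a fixed regularization $\gamma$, which leaves open whether SiNG approximates WNG.

The answer depends on how $n$ and $\gamma$ are coupled. WIM assigns no cost to a parameter change that merely rearranges the mass of $\alpha_\theta$. On a finite sample, the same change moves every point, and eSIM must recognize that these motions cancel. Our contributions are the following.

1. We find the joint limit of eSIM for ReLU generators (Theorem 4.1). If the largest rank of a linear piece is $k$, then eSIM converges to WIM when $\gamma\to0$ and $n\gamma^{k/2}\gg(\log n)^{1+k/2}$. The exponent $k/2$ is sharp. For smaller $\gamma$, eSIM passes through finitely many explicit limits and ends at a Gauss–Newton matrix.
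2. We prove that SIM converges to WIM for any compactly supported model whose optimal velocity is in $L^2\log L$, with error $O(\gamma)$ for Lipschitz gradients (Theorem 5.4). We show that this integrability condition is optimal (Theorem 5.5). In particular, convergence can fail for a bounded density moved by a smooth vector field.
3. We bound the finite-sample error between eSIM and WIM with constants independent of the ambient dimension (Theorem 6.2). The main tool is a bound on the cost that eSIM assigns to rearrangements (Proposition 6.1).

**Notation:** We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms and $B(x,s)$ for a closed ball. Test functions $\varphi$ are smooth on $\mathbb R^q$. A function $u$ is in $L^2\log L$ if $|u|^2\log(e+|u|)$ is integrable. The symbol $o_P(1)$ denotes convergence to zero in probability. Constants $c,C$ may change from line to line.

## 2 Related Work on Transport Information Matrices

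WIM is studied by Li and Montúfar [2018] and Li and Zhao [2019]. Arbel et al. [2020] estimate WNG by restricting its dual problem to a reproducing kernel space, and their guarantees depend on the approximation properties of that space. A common substitute for WIM is the Gauss–Newton matrix of the generator, but the two differ in general [Caucheteux et al., 2026].

Lavenant et al. [2024] develop the Riemannian geometry defined by SIM and give a formal argument for its Wasserstein limit. Mordant and Xu [2026] prove this limit for a fixed finitely supported measure. Navas [2026] lists the case of general densities as open.

The closest result is that of Xu [2027]. It gives an error $O(\sqrt\gamma)$ for a bounded density with finite Fisher information, when the velocity is the gradient of a $C^2$ function. Theorem 5.4 removes these assumptions on the measure, improves the error to $O(\gamma)$, and extends convergence to the optimal integrability class. These results do not treat the joint limit in $n$ and $\gamma$.

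We use the decomposition of SIM due to Mordant and Xu. Proposition 5.1 turns their projection argument, and the Taylor expansion used by Xu, into an exact identity.

The scale $n^{-2/k}$ is familiar from continuum limits of graph energies [García Trillos and Slepčev, 2018]. Here the graph weights depend on the whole sample through the Sinkhorn potentials, and the limiting measure is singular.

Our approximation result for ReLU generators belongs to the theory of Sobolev spaces with respect to a measure [Bouchitté et al., 1997], and its proof uses classical trace and capacity arguments. Approximation statements of this type can fail for general weights [Zhikov, 1998; Di Marino and Speight, 2015].

## 3 Preliminaries

We use the quadratic ground cost. Thus
$$\mathrm{OT}_\gamma(\alpha,\beta)=\min_{\pi}\int\tfrac12|x-y|^2\,d\pi+\gamma\,\mathrm{KL}(\pi\|\alpha\otimes\beta),$$
where $\pi$ ranges over couplings, and the Sinkhorn divergence is
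$$\mathcal S_\gamma(\alpha,\beta)=\mathrm{OT}_\gamma(\alpha,\beta)-\tfrac12\mathrm{OT}_\gamma(\alpha,\alpha)-\tfrac12\mathrm{OT}_\gamma(\beta,\beta).$$

Fix $\theta$, and put $X=T_\theta(Z)$, $J=\nabla_\theta T_\theta(Z)$ and $\alpha=\alpha_\theta$. We assume throughout that $X$ is bounded, that $T_{\theta'}(z)$ is $C^2$ in $\theta'$ near $\theta$ for $\mu$-almost every $z$, and that $J\in L^4(\mu)$. Let $\bar\mu$ be the empirical measure of $n\ge2$ independent samples $z_i\sim\mu$, and let $x_i=T_\theta(z_i)$.

**The Wasserstein and Gauss–Newton Matrices.** A *field* is an element of $L^2(\mu;\mathbb R^q)$. Let $\Pi$ be the orthogonal projection onto the closure of the fields $\nabla\varphi(X)$. A field $N$ is *null* if $\Pi N=0$, which means that it leaves $\alpha$ unchanged to first order. For $\xi\in\mathbb R^d$, we call $\Pi J\xi$ the *optimal velocity*. WIM and the Gauss–Newton matrix are
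$$\xi^\top\mathbf W\xi=\|\Pi J\xi\|^2_{L^2(\mu)}=\sup_\varphi\mathbb E_\mu\big[2J\xi\cdot\nabla\varphi(X)-|\nabla\varphi(X)|^2\big],\qquad \mathbf G=\mathbb E_\mu[J^\top J]. \tag{2}$$

**The Sinkhorn Information Matrix.** Let $\nu$ be $\mu$ or $\bar\mu$. The symmetric Sinkhorn potential $f$ of $X_\sharp\nu$ defines a smooth positive definite kernel with
$$K(x,y)=e^{(f(x)+f(y)-|x-y|^2/2)/\gamma},\qquad \mathbb E_\nu K(x,X)=1\quad\text{for all }x\in\mathbb R^q .$$
Let $(Z,Z')$ have the symmetric law $\pi=K(X,X')\,\nu\otimes\nu$, where a prime denotes evaluation at $Z'$.

The operator $\mathcal Kh=\mathbb E_\pi[h'\mid Z]$ on $L^2(\nu)$ is compact and self-adjoint, with spectrum in $[0,1]$. It fixes only the constants, and we invert $I-\mathcal K$ on functions of mean zero.

For a field $Y$, define $\ell_Y(\varphi)=\mathbb E_\nu[Y\cdot\nabla\varphi(X)]$ and the mean-zero function $\beta_Y(z)=\ell_Y(K(\cdot,T_\theta(z)))$. Set
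$$Q(Y)=\gamma\,(\ell_Y\otimes\ell_Y)(K)+\gamma\,\langle\beta_Y,\mathcal K(I-\mathcal K^2)^{-1}\beta_Y\rangle_{L^2(\nu)}. \tag{3}$$
This quadratic form is nonnegative and depends on $Y$ only through $\ell_Y$. We write $Q(Y,\tilde Y)$ for the associated bilinear form.

Suppose that $\alpha_t=(T_{\theta+t\xi})_\sharp\nu$ is supported in a fixed compact set and is weak-$*$ continuously differentiable in the dual of $C^1$. Then
$$\mathcal S_\gamma(\alpha_t,\alpha_0)=\tfrac{t^2}2Q(J\xi)+o(t^2)$$
by Lavenant et al. [2024]; see Mordant and Xu [2026, Eq. (14) and Lemma 3.1] for the form (3).

Accordingly, SIM, written $\mathbf H_\gamma$, is the matrix of $\xi\mapsto Q(J\xi)$ for $\nu=\mu$. The matrix for $\nu=\bar\mu$ is eSIM, written $\bar{\mathbf H}_{n,\gamma}$. Almost surely, it equals the Hessian used by Shen et al.

**Piecewise Affine Generators.** We call a generator *piecewise affine* if the following hold.

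- The latent space is a finite union of full-dimensional convex polyhedra $\mathcal Z_j$ with disjoint interiors.
- On $\mathcal Z_j$ we have $T_\theta=\Psi\circ A_j$. Here $A_j$ is affine of rank $r_j$, and $\Psi$ is either the identity or the coordinatewise $\tanh$.
- Either the latent space is a cube and $\mu$ has a density bounded above and away from zero, or $\mu$ is standard Gaussian and $\Psi=\tanh$.

This covers ReLU and leaky ReLU networks of any architecture, including the DC-GAN generator with frozen normalization statistics. For these networks, the assumptions on $J$ hold for almost every $\theta$ by Fubini's theorem. The images of the pieces may overlap, cross and have different dimensions.

## 4 Methodology

Let $\mu_k$ be the restriction of $\mu$ to the pieces of rank at most $k$, without normalization. Let $\Pi_k$ be the projection onto the closure of gradients in $L^2(\mu_k)$. Define
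$$\xi^\top\mathbf M_k\xi=\|\Pi_kJ\xi\|^2_{L^2(\mu_k)}+\|J\xi\|^2_{L^2(\mu-\mu_k)} .$$
The variational formula (2) gives
$$\mathbf G\succeq\mathbf M_0\succeq\mathbf M_1\succeq\dots\succeq\mathbf M_{\bar q}=\mathbf W.$$

**Theorem 4.1 (Limits of eSIM).** *Let the generator be piecewise affine, and let $k\ge0$ be an integer. Suppose that $\gamma_n\to0$ and*
$$\frac{n\gamma_n^{k/2}}{(\log n)^{1+k/2}}\to\infty,\qquad n\gamma_n^{r_j/2}\to0\ \text{ for every piece with }r_j>k. \tag{4}$$
*Then $\bar{\mathbf H}_{n,\gamma_n}\to\mathbf M_k$ in probability. In particular, the limit is $\mathbf W$ when $k=\max_jr_j$, in which case the second condition is empty. Moreover, $\mathbf H_\gamma\to\mathbf W$ as $\gamma\to0$.*

*Proof sketch for Theorem 4.1.* Samples on pieces of rank above $k$ are isolated at scale $\sqrt\gamma$, so each pays its full kinetic energy. On the other pieces, we split the velocity into a nearly optimal part and a null part supported where samples are plentiful. Section 5 computes the cost of the first part, and Section 6 shows that the cost of the second vanishes. The full proof is in Appendix A.

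The SiNG direction associated with a matrix $\mathbf A\succ0$ is
$$\mathbf d(\mathbf A)=-\sqrt2\,\mathbf A^{-1}\nabla F\big/\langle\mathbf A^{-1}\nabla F,\nabla F\rangle^{1/2}.$$
It is continuous in $\mathbf A$, which gives the following.

**Corollary 4.2 (SiNG computes WNG).** *Suppose that $\nabla F(\theta)\ne0$ and that $\mathbf W+\lambda I\succ0$ for some damping $\lambda\ge0$. Under the assumptions of Theorem 4.1,*
$$\mathbf d(\bar{\mathbf H}_{n,\gamma_n}+\lambda I)\to\mathbf d(\mathbf M_k+\lambda I)\quad\text{in probability}.$$
*For $k=\max_j r_j$, the limit is the WNG direction with the same damping.*

**Remark 4.3 (Sharpness).** The theorem determines the limit for every schedule $\gamma_n=n^{-a}$ such that $2/a$ is not one of the ranks. If all pieces have rank $r\ge1$, the limit is $\mathbf W$ for $0<a<2/r$ and $\mathbf G$ for $a>2/r$.

These limits differ already for the shear $T_\theta(z)=z+\theta z_2e_1$ of a cube of dimension $r\ge2$, at $\theta=0$. Its velocity has nonzero curl, so $\mathbf W<\mathbf G$.

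## 5 Sinkhorn Information Matrix

The two terms in (3) contain contributions that cancel. The next identity displays this cancellation and removes the inverse of $I-\mathcal K^2$.

Call a function $h(Z)+g(Z')$ *additive*, and let $P$ be the projection in $L^2(\pi)$ onto the orthogonal complement of the additive functions. A star denotes exchange of $Z$ and $Z'$. Put
$$A_Y=Y\cdot(X'-X),\qquad D(Y)=\gamma^{-1/2}\|PA_Y\|_{L^2(\pi)},\qquad R=\gamma^{-1/2}|X-X'|.$$
The proofs for this section are in Appendix B.

**Proposition 5.1.** *For all fields $Y,\tilde Y$,*
$$Q(Y,\tilde Y)=\mathbb E_\pi[Y\cdot\tilde Y']+\gamma^{-1}\langle PA_Y,(PA_{\tilde Y})^*\rangle_{L^2(\pi)}. \tag{5}$$
*Consequently,*
$$|Q(Y,\tilde Y)-\mathbb E_\pi[Y\cdot\tilde Y']|\le D(Y)D(\tilde Y),\qquad D(Y)^2\le\mathbb E_\pi[|Y|^2R^2], \tag{6}$$
$$Q(Y)\le\mathbb E_\nu|Y|^2+\tfrac14\mathbb E_\pi[|Y-Y'|^2R^2]. \tag{7}$$
*If $\nabla\psi$ is $L$-Lipschitz on $\mathbb R^q$, then*
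$$D(\nabla\psi(X))^2\le\tfrac14\gamma L^2\,\mathbb E_\pi R^4,\qquad \big|Q(\nabla\psi(X))-\mathbb E_\nu|\nabla\psi(X)|^2\big|\le\gamma L^2\,\mathbb E_\pi[R^2+R^4]. \tag{8}$$

These bounds are useful because $R$ has Gaussian tails for every measure.

**Lemma 5.2.** *We have $\mathbb E_\pi e^{R^2/4}\le2^{q/2}$. If $\nu=\bar\mu$, we also have $\mathbb E_\pi[e^{R^2/2}\mid Z=z_i]\le n$ for every $i$.*

Hence $\mathbb E_\pi R^4\le Cq^2$, and $\mathbb E_\pi R^4\le C\log^2n$ in the empirical case, with $C$ universal. By (6),
$$D(Y)^2+Q(Y)\le Cq\,\|Y\|^2_{L^4(\nu)}. \tag{9}$$

**Lemma 5.3.** *Let $\gamma_n\to0$, and let $Q_n$ be the form (3) for $\gamma=\gamma_n$, with either $\nu=\mu$ or $\nu=\bar\mu$.*

*(a) For $Y\in L^4(\mu)$ and smooth $\varphi$, we have $Q_n(Y,\nabla\varphi(X))=\mathbb E_\mu[Y\cdot\nabla\varphi(X)]+o_P(1)$.*

*(b) For $u\in L^2\log L(\alpha)$, we have $Q_n(u(X))\le\mathbb E_\mu|u(X)|^2+o_P(1)$.*

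The next theorem does not require a piecewise affine generator.

**Theorem 5.4 (Wasserstein limit of SIM).** *For every model and every $\xi$,*
$$\liminf_{\gamma\to0}\xi^\top\mathbf H_\gamma\xi\ge\xi^\top\mathbf W\xi.$$
*If $\Pi J\xi\in L^2\log L$, then $\xi^\top\mathbf H_\gamma\xi\to\xi^\top\mathbf W\xi$. If $\Pi J\xi=\nabla\psi(X)$ with $\nabla\psi$ being $L$-Lipschitz on $\mathbb R^q$, then for all $\gamma>0$,*
$$|\xi^\top(\mathbf H_\gamma-\mathbf W)\xi|\le Cq^2L^2\gamma,$$
*where $C$ is universal.*

**Theorem 5.5 (The logarithm is necessary).** *Let $\omega:[0,\infty)\to[1,\infty)$ be nondecreasing, with $\omega(t)=o(\log t)$ as $t\to\infty$. There exist a compactly supported law $\mu$ on $\mathbb R^2$ with bounded density and a smooth vector field $v$ with the following property. At $\theta=0$, the model $T_\theta(z)=z+\theta v(z)$ satisfies*
$$\mathbb E_\mu\big[|\Pi v|^2\omega(|\Pi v|)\big]<\infty\qquad\text{and}\qquad\limsup_{\gamma\to0}\mathbf H_\gamma=\mathbf G>\mathbf W .$$

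The example is a closed tube with infinitely many constrictions. Mass can circulate through all of them with finite kinetic energy. At a suitable value of $\gamma$, however, each constriction acts as a cut for the Sinkhorn coupling.

## 6 Empirical Estimator of WIM

A null field has zero cost when $\nu=\mu$. Its empirical cost is controlled by the number of samples in a small ball. For a compact set $\Gamma$, define
$$m(\Gamma)=\inf_{x\in\Gamma}\alpha\Big(B\big(x,\tfrac1{32}\sqrt{\gamma/\log n}\,\big)\Big).$$
The proofs for this section are in Appendix C.

**Proposition 6.1 (Empirical cost of a null field).** *Let $N$ be a null field that vanishes unless $X\in\Gamma$, and suppose that $m=m(\Gamma)>0$. There is an event $\mathcal E$ of probability at least $1-m^{-1}e^{-nm/8}$ such that, for $\nu=\bar\mu$,*
$$\mathbb E\big[Q(N)\mathbf 1_{\mathcal E}\big]\le C\,\frac{\log n}{nm}\,\mathbb E_\mu|N|^2,$$
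*where $C$ is universal.*

**Theorem 6.2 (Finite-sample bound).** *Suppose that $\Pi J\xi=\nabla\psi(X)$ with $\nabla\psi$ being $L$-Lipschitz on $\mathbb R^q$, and that $|J\xi|$ and $|\nabla\psi(X)|$ are at most $M$. Let $m=m(\operatorname{supp}\alpha)$ and $\delta\in(0,1)$. If $nm\ge64\delta^{-1}\log n$, then with probability at least $1-\delta$,*
$$|\xi^\top(\bar{\mathbf H}_{n,\gamma}-\mathbf W)\xi|\le C\left(L^2\gamma\log^2n+M^2\sqrt{\frac{\log n}{\delta nm}}\right),$$
*where $C$ is universal.*

For example, take any Lipschitz generator with uniform latent law on a cube. Then $m\ge c(\gamma/\log n)^{\bar q/2}$ for $\gamma\le1$. The choice $\gamma=n^{-2/(\bar q+4)}$ in Theorem 6.2 gives the error $n^{-2/(\bar q+4)}$, up to logarithms.

For a ReLU generator, we do not know that the optimal velocity is regular, and the density on a piece may vanish at its boundary. The following proposition removes both difficulties. Call a compact set $\Gamma$ *$k$-thick* if, for some $c>0$, we have $\alpha(B(x,s))\ge cs^k$ for all $x\in\Gamma$ and $0<s\le1$.

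**Proposition 6.3.** *Let the generator be piecewise affine, let $V$ be a bounded field, and let $\eta>0$. Then $V=u(X)+N+E$ holds $\mu_k$-almost everywhere, for some bounded $u,N,E$ such that:*

- *$N$ is null for $\mu_k$ and vanishes unless $X$ lies in a certain $k$-thick set;*
- *$\|u(X)\|_{L^2(\mu_k)}\le\|\Pi_kV\|_{L^2(\mu_k)}+\eta$;*
- *$\|E\|_{L^4(\mu_k)}\le\eta$.*

## 7 Broader Impact

This work is theoretical and reports no experiments. Its practical message is that decreasing $\gamma$ at a fixed batch size need not bring SiNG closer to WNG. The batch size must grow with an exponent set by the intrinsic dimension.

Our results concern the quadratic cost and a fixed parameter value, not entire training trajectories. We do not identify the limit in the critical windows excluded by (4), and we do not claim that the logarithmic factor there is optimal.

## A Appendix for Methodology

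### A.1 Proof of Theorem 4.1

Write $Q_n$ for the empirical form. Let $\chi$ be the indicator of the pieces of rank at most $k$, and call the other pieces *high*. By polarization, it suffices to prove, for $V\in L^4(\mu)$, that
$$Q_n(V)\to\|\Pi_kV\|^2_{L^2(\mu_k)}+\mathbb E_\mu[(1-\chi)|V|^2]\quad\text{in probability}.$$
By (9), the law of large numbers and truncation, we may assume that $V$ is bounded.

**Step 1: Samples on high pieces are isolated.** The image under $A_j$ of $\mu|_{\mathcal Z_j}$ has a bounded density on an affine space of dimension $r_j$. Thus, for almost every $z$ in a high piece, the point $\Psi^{-1}(T_\theta(z))$ lies outside the closed polyhedra $A_j(\mathcal Z_j)$ with $r_j\le k$. For such $z$ and any fixed $M$, (4) gives
$$n\,\alpha\big(B(T_\theta(z),M\sqrt{\gamma_n})\big)\to0.$$

Let $s_n$ be the fraction of samples that lie in a high piece and whose image is within $M\sqrt{\gamma_n}$ of the image of another sample. A union bound and dominated convergence give $\mathbb Es_n\to0$. By Lemma 5.2,
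$$p_n:=\pi(\chi(Z)=0,\ Z'\ne Z)\le s_n+2^{q/2}e^{-M^2/4}.$$
Since $M$ is arbitrary, $p_n\to0$ in probability.

Let $Y,\tilde Y$ be bounded, and put $Y_h=(1-\chi)Y$. Then
$$|\mathbb E_\pi[Y_h\cdot(\tilde Y'-\tilde Y)]|\le Cp_n,\qquad D(Y_h)^2\le C\sqrt{p_n\,\mathbb E_\pi R^4},\qquad D(\tilde Y)\le C.$$
By (6), $Q_n(Y_h,\tilde Y)\to\mathbb E_\mu[Y_h\cdot\tilde Y]$ in probability. Bilinearity now yields
$$Q_n(Y,\tilde Y)=Q_n(\chi Y,\chi\tilde Y)+\mathbb E_\mu[(1-\chi)Y\cdot\tilde Y]+o_P(1). \tag{10}$$
It remains to show that $Q_n(\chi V)\to\|\Pi_kV\|^2_{L^2(\mu_k)}$.

**Step 2: Lower bound.** Nonnegativity of $Q_n$, (10) and Lemma 5.3(a) give
$$\begin{aligned}Q_n(\chi V)&\ge2Q_n(\chi V,\chi\nabla\varphi(X))-Q_n(\chi\nabla\varphi(X))\\&=\int\big(2V\cdot\nabla\varphi(X)-|\nabla\varphi(X)|^2\big)\,d\mu_k+o_P(1).\end{aligned}$$
The supremum of this integral over $\varphi$ is $\|\Pi_kV\|^2_{L^2(\mu_k)}$.

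**Step 3: Upper bound.** Take the decomposition of Proposition 6.3, with thick set $\Gamma$. We bound its three parts separately.

- The field $\chi N$ is null for $\mu$, and $m(\Gamma)\ge c(\gamma_n/\log n)^{k/2}$. By (4), $nm(\Gamma)/\log n\to\infty$. Proposition 6.1 therefore gives $Q_n(\chi N)=o_P(1)$.
- By (10) and Lemma 5.3(b), $Q_n(\chi u(X))\le\|u(X)\|^2_{L^2(\mu_k)}+o_P(1)$.
- By (9), $Q_n(\chi E)\le Cq\eta^2+o_P(1)$.

Since $Q_n^{1/2}$ is a seminorm,
$$Q_n(\chi V)^{1/2}\le\|\Pi_kV\|_{L^2(\mu_k)}+C\sqrt q\,\eta+o_P(1).$$
As $\eta$ is arbitrary, the empirical statement follows.

For the population statement, repeat Steps 2 and 3 with $\nu=\mu$ and $\chi=1$. In this case $Q(N)=0$ exactly. ∎

## B Appendix on SIM

### B.1 Proof of Proposition 5.1

Let $t(x)=\mathbb E_\nu[XK(x,X)]$. Differentiating the normalization of $K$ gives
$$\nabla_xK(x,y)=\gamma^{-1}K(x,y)(y-t(x)).$$
Put $B=Y\cdot(X'-t(X))$ and $b=\gamma\beta_Y$. A second differentiation and the definition of $\beta_Y$ give
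$$\gamma(\ell_Y\otimes\ell_Y)(K)=\mathbb E_\pi[Y\cdot Y']+\gamma^{-1}\mathbb E_\pi[BB^*],\qquad\mathbb E_\pi[B\mid Z]=0,\qquad\mathbb E_\pi[B\mid Z']=b'.$$

Let $B_\pm=(B\pm B^*)/2$. For $h\in L^2(\nu)$,
$$\langle B_\pm,h'\pm h\rangle=\langle b,h\rangle,\qquad\|h'\pm h\|^2=2\langle h,(I\pm\mathcal K)h\rangle .$$
The projection $P$ commutes with the star, so $(I-P)B_\pm$ has the same symmetry as $B_\pm$. Therefore
$$\|(I-P)B_\pm\|^2=\sup_h\big\{2\langle b,h\rangle-2\langle h,(I\pm\mathcal K)h\rangle\big\}=\tfrac12\langle b,(I\pm\mathcal K)^{-1}b\rangle .$$
Subtracting the two cases, we obtain
$$\|PB_+\|^2-\|PB_-\|^2=\mathbb E_\pi[BB^*]+\langle b,\mathcal K(I-\mathcal K^2)^{-1}b\rangle .$$
The difference $B-A_Y$ depends only on $Z$, so $PB=PA_Y$. Comparison with (3) proves (5) for $\tilde Y=Y$, and polarization gives the general case.

The bounds (6) follow from Cauchy–Schwarz. For (7), discard $-\|PB_-\|^2$ and note that the symmetric part of $A_Y$ is $\frac12(Y-Y')\cdot(X'-X)$.

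For $Y=\nabla\psi(X)$, the function $A_Y$ differs from the additive function $\psi(X')-\psi(X)$ by at most $\frac L2|X-X'|^2$. This gives the first part of (8). The second part follows from (6) and the identity
$$\mathbb E_\pi[Y\cdot Y']=\mathbb E_\nu|Y|^2-\tfrac12\mathbb E_\pi|Y-Y'|^2. \qquad ∎$$

### B.2 Proof of Lemma 5.2

As in Feydy et al. [2019], introduce the measure $a=e^{f/\gamma}X_\sharp\nu$. With $g(x)=e^{-|x|^2/(2\gamma)}$, the law of $(X,X')$ is $g(x-y)\,a(dx)a(dy)$. Completing the square gives
$$\mathbb E_\pi e^{t\cdot(X-X')}=e^{\gamma|t|^2/2}\iint g(x-y-\gamma t)\,a(dx)a(dy)\le e^{\gamma|t|^2/2}.$$
The inequality is Cauchy–Schwarz for the positive definite kernel $g$, for which $a$ and all its translates have norm one. Averaging over $t\sim\mathcal N(0,I/(2\gamma))$ proves the first claim.

For $\nu=\bar\mu$, the normalization of $K$ gives $e^{2f(x_i)/\gamma}=K(x_i,x_i)\le n$, as in Mordant and Xu [2026, Proposition 3.1]. Hence
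$$\mathbb E_\pi[e^{R^2/2}\mid Z=z_i]=\frac1n\sum_je^{(f(x_i)+f(x_j))/\gamma}\le n. \qquad ∎$$

### B.3 Proof of Lemma 5.3

(a) Since $X$ is bounded, we may assume that $\varphi$ has compact support. By (8), $D(\nabla\varphi(X))=O(\sqrt{\gamma_n})$. By (9), $D(Y)$ is bounded in probability. Moreover,
$$|\mathbb E_\pi[Y\cdot(\nabla\varphi(X')-\nabla\varphi(X))]|\le C\sqrt{\gamma_n}\,\|Y\|_{L^2(\nu)}.$$
The claim follows from (6) and the law of large numbers.

(b) Write $u=u_0+u_1$, where $u_0$ is Lipschitz. By (7) and the symmetry of $\pi$,
$$Q_n(u(X))\le\mathbb E_\nu|u(X)|^2+C(u_0,q)\gamma_n+2\,\mathbb E_\pi[|u_1(X)|^2R^2].$$
Apply Young's inequality $st\le s\log(1+s)+e^t$ with $s=\lambda|u_1|^2$ and $t=R^2/4$. Lemma 5.2 gives
$$\mathbb E_\pi[|u_1(X)|^2R^2]\le4\,\mathbb E_\nu\big[|u_1(X)|^2\log(1+\lambda|u_1(X)|^2)\big]+2^{q/2+2}/\lambda .$$
The expectations under $\nu$ converge to those under $\mu$. First choose $\lambda$ large. Then choose $u_0$ so that the remaining integral under $\mu$ is small. This is possible by truncating $u$ and approximating the truncation in $L^4(\alpha)$. ∎

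### B.4 Proof of Theorem 5.4

Let $V=J\xi$. The lower bound follows from
$$Q(V)\ge2Q(V,\nabla\varphi(X))-Q(\nabla\varphi(X)),$$
Lemma 5.3(a) and (2).

For $\nu=\mu$ we have $\ell_V=\ell_{\Pi V}$, so $Q(V)=Q(\Pi V)$. Since $\Pi V$ is a function of $X$, Lemma 5.3(b) gives the matching upper bound. The rate follows from (8) and Lemma 5.2. ∎

### B.5 Proof of Theorem 5.5

**The model.** Take a smooth simple closed planar curve with arclength $s\in\mathbb R/\Lambda\mathbb Z$ that is straight for $s\in[-1,2]$. Choose it so that normal coordinates $(s,t)$ are smooth for $|t|<2$. On the tube $|t|\le1$, set
$$v=\nabla s,\qquad d\mu\propto\rho(s)\,|v|^{-2}\,ds\,dt .$$

Let $s_j=2^{-j}$, let $r_j\to\infty$ be chosen below, and put
$$\sqrt{\gamma_j}=j\,r_j^{-1}e^{-3r_j^2/2}.$$
For large $r_j$, the intervals $|s-s_j|\le6r_j\sqrt{\gamma_j}$ are disjoint and lie in $(0,1)$. Define
$$\rho(s_j+\sqrt{\gamma_j}\,x)=e^{-\frac32r_j(r_j-|x|)}\quad\text{for }|x|\le r_j,$$
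and $\rho=1$ elsewhere. Then $\mu$ has a bounded density.

The integral of $1/\rho$ over the $j$-th constriction is at most $2j/r_j^2$. Since $\omega(t)=o(\log t)$, we can choose $r_j$ growing so fast that
$$\int\rho^{-1}\,\omega(\|v\|_\infty/\rho)\,ds<\infty. \tag{11}$$

**The optimal velocity.** Normal coordinates are orthogonal, so $v\cdot\nabla\varphi=|v|^2\partial_s\varphi$. It follows that $v/\rho$ is a null field. It is square integrable by (11).

Let $c_0=\Lambda/\int\rho^{-1}ds$, so that $0<c_0\le1$ and $1-c_0/\rho$ has mean zero in $ds$. Because $\int\rho^{-1}ds<\infty$, the mean is continuous on $L^2(\rho\,ds)$. Hence $1-c_0/\rho$ is a limit in $L^2(\rho\,ds)$ of derivatives of smooth periodic functions. Therefore
$$\Pi v=(1-c_0/\rho)v,\qquad\mathbf W=\mathbf G-c_0^2\|v/\rho\|^2_{L^2(\mu)}<\mathbf G.$$
The required integrability follows from (11) and $|\Pi v|\le|v|/\rho$.

**The coupling rarely crosses a constriction.** Fix $j$, and write $\gamma=\gamma_j$ and $r=r_j$. Constants below do not depend on $j$. With $a$ and $g$ as in B.2, we have $a=\mu/(a*g)$.

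For a square $S$ of side $\sqrt\gamma$,
$$e^{-1}a(S)^2\le\pi(S\times S)\le\mu(S)\le C\gamma .$$
Summing over a grid gives $a*g\le C\sqrt\gamma$. Thus $a\ge c\gamma^{-1/2}\mu$, and so $a*g\ge c\gamma^{-1/2}\mu*g$.

Consider a point of the tube with $s=s_j\pm\sqrt\gamma\,x$, where $0\le x\le4r$, and put $p=(r-x)_+$. Integrating over the adjacent region where $\rho=1$ gives
$$\mu*g\ge c\gamma\,e^{-p^2/2}/(1+p).$$
The density of $a$ at this point is therefore at most $C\gamma^{-1/2}h(x)$, where
$$h(x)=(1+p)\,e^{-3rp/2+p^2/2}.$$

Call a pair $(X,X')$ *crossing* if $R\le4r$ and the segment joining its points crosses the section $s=s_j$. Integrating out the two normal coordinates gives
$$\pi(\text{crossing})\le C\sqrt\gamma\;I,\qquad I=\iint_{0\le x\le y}h(x)h(y)\,e^{-(x+y)^2/2}\,dx\,dy .$$
We split $I$ into three regions.

- If $y\le r$, put $p'=r-y$, so that $x+p'\le r$. The exponent in the integrand is
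$$-\tfrac32r^2-\tfrac r2(x+p')+xp'\le-\tfrac32r^2-\tfrac r4(x+p').$$
The prefactor is at most $(1+r)(1+p')$. This region contributes at most $Ce^{-3r^2/2}/r$.
- If $x\le r\le y$, integration in $y$ bounds the contribution by
$$\frac1r\int_0^rh(x)e^{-(x+r)^2/2}dx\le\frac{1+r}{r}\,e^{-3r^2/2}\int_0^re^{-rx/2}dx\le\frac Cr\,e^{-3r^2/2}.$$
- The region $x\ge r$ contributes at most $Ce^{-2r^2}$.

Thus $I\le C\sqrt\gamma/j$, and $\pi(\text{crossing})\le C\gamma/j$. Lemma 5.2 also gives $\pi(R>4r)\le2e^{-4r^2}\le C\gamma/j$.

**Conclusion.** Let $\psi_j$ be the branch of $s$ with values in $[s_j,s_j+\Lambda)$. The quantity $|A_v-\psi_j(X')+\psi_j(X)|$ is always at most $C$. For noncrossing pairs with $R\le4r$, it is at most $C|X-X'|^2$. Hence
$$D(v)^2\le C\gamma_j+C/j\to0.$$
By (6), $\mathbf H_{\gamma_j}\to\mathbb E_\mu|v|^2=\mathbf G$. Finally, Lemma 5.3(b) gives $\limsup_{\gamma\to0}\mathbf H_\gamma\le\mathbf G$. ∎

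## C Appendix on eSIM

### C.1 Proof of Proposition 6.1

By (5), we may replace $X$ by $X/\sqrt\gamma$ and assume that $\gamma=1$. Put $\varrho=1/(4\sqrt{\log n})$, so that $m$ is defined by balls of radius $\varrho/8$. Write $\bar\alpha=X_\sharp\bar\mu$ and $\mathbb E_i=\mathbb E_\pi[\,\cdot\mid Z=z_i]$.

**Step 1: A norm on Taylor series.** For a function equal to its Taylor series on $B(x,\varrho)$, define
$$\|\varphi\|_{x,\varrho}=\sum_{p\ge0}\frac{\varrho^p}{p!}|\nabla^p\varphi(x)|.$$
Hilbert–Schmidt norms are multiplicative under tensor products and do not increase under symmetrization. Hence this is a Banach algebra norm. The function $t\mapsto e^{t\cdot y}$ has norm $e^{\varrho|y|}$ at the origin. The binomial formula gives
$$\|\varphi\|_{x',\varrho/2}\le\|\varphi\|_{x,\varrho}\quad\text{if }|x-x'|\le\varrho/2. \tag{12}$$

**Step 2: Local sampling errors.** Choose a maximal subset of $\Gamma$ with pairwise distances greater than $\varrho/4$. Intersect each Voronoi cell, with ties broken, with the ball of radius $\varrho/4$ about its center. This gives disjoint deterministic cells $\Omega$ that cover $\Gamma$ and satisfy
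$$B(x_\Omega,\varrho/8)\subseteq\Omega\subseteq B(x_\Omega,\varrho/4).$$
Each cell has mass at least $m$, so there are at most $1/m$ cells. Let $\mathcal E$ be the event that $\bar\alpha(\Omega)\ge m/2$ for all cells. Chernoff's bound gives the stated probability.

Since $N$ is null, the empirical functional decomposes on all smooth functions as
$$\ell_N=\sum_\Omega\ell_\Omega,\qquad\ell_\Omega(\varphi)=(\mathbb E_{\bar\mu}-\mathbb E_\mu)\big[\mathbf 1_\Omega(X)\,N\cdot\nabla\varphi(X)\big].$$
Define
$$S_{\Omega,p}=(\mathbb E_{\bar\mu}-\mathbb E_\mu)\big[\mathbf 1_\Omega(X)\,N\otimes(X-x_\Omega)^{\otimes(p-1)}\big],\qquad\varepsilon_\Omega^2=\sum_{p\ge1}p^2(\varrho/2)^{-2p}|S_{\Omega,p}|^2 .$$
Taylor expansion at $x_\Omega$ and (12) give
$$|\ell_\Omega(\varphi)|\le\varepsilon_\Omega\|\varphi\|_{x_i,\varrho}\quad\text{for every }x_i\in\Omega. \tag{13}$$
This holds for all $\varphi$ simultaneously, so it applies to functions that depend on the sample.

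By independence,
$$\mathbb E|S_{\Omega,p}|^2\le n^{-1}(\varrho/4)^{2p-2}\,\mathbb E_\mu[\mathbf 1_\Omega(X)|N|^2].$$
Summing over $p$ and $\Omega$ yields $\sum_\Omega\mathbb E\varepsilon_\Omega^2\le12\,\mathbb E_\mu|N|^2/(n\varrho^2)$.

On $\mathcal E$, set $w_i=\varepsilon_\Omega/\bar\alpha(\Omega)$ if $x_i\in\Omega$, and $w_i=0$ if $x_i$ lies in no cell. Then
$$\|w\|^2_{L^2(\bar\mu)}=\sum_\Omega\frac{\varepsilon_\Omega^2}{\bar\alpha(\Omega)},\qquad\mathbb E\big[\|w\|^2_{L^2(\bar\mu)}\mathbf 1_{\mathcal E}\big]\le C\frac{\log n}{nm}\mathbb E_\mu|N|^2 .$$
It remains to prove that $Q(N)\le C\|w\|^2_{L^2(\bar\mu)}$ on $\mathcal E$.

**Step 3: The kernel near a sample.** With $p=2\log n\ge1$, we have $2\varrho R\le R^2/(2p)+2p\varrho^2$. Lemma 5.2 and Jensen's inequality give
$$\mathbb E_ie^{2\varrho R}\le n^{1/p}e^{2p\varrho^2}=e^{3/4}\le\tfrac94. \tag{14}$$
Let $M_i(t)=\mathbb E_ie^{t\cdot(X'-x_i)}$. Then $\|M_i-1\|_{0,\varrho}\le\mathbb E_ie^{\varrho R}-1\le\frac12$, and hence $\|1/M_i\|_{0,\varrho}\le2$.

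The normalization of $K$ gives $e^{f(x_i+t)}=e^{f(x_i)+|t|^2/2}/M_i(t)$. Consequently,
$$K(x_i+t,x_j+s)=K(x_i,x_j)\,e^{t\cdot s}\,\frac{e^{t\cdot(x_j-x_i)}}{M_i(t)}\,\frac{e^{s\cdot(x_i-x_j)}}{M_j(s)}. \tag{15}$$

**Step 4: The first term of (3).** Let $x_i\in\Omega$ and $x_j\in\Omega'$. Each quotient in (15) has norm at most $2e^{\varrho|x_i-x_j|}$. Expand
$$e^{t\cdot s}=\sum_p\langle t^{\otimes p},s^{\otimes p}\rangle/p!.$$
For a function $F$ of $t=x-x_i$, testing against unit tensors in (13) gives
$$|\ell_\Omega(t^{\otimes p}F)|\le\varepsilon_\Omega\,\varrho^p\|F\|_{0,\varrho}.$$
Therefore
$$|(\ell_\Omega\otimes\ell_{\Omega'})(K)|\le4e^{\varrho^2}\varepsilon_\Omega\varepsilon_{\Omega'}K(x_i,x_j)\,e^{2\varrho|x_i-x_j|}.$$
Average over the samples in each cell and sum over the cells. Using $ww'\le(w^2+w'^2)/2$ and (14), we obtain
$$(\ell_N\otimes\ell_N)(K)\le4e^{\varrho^2}\,\mathbb E_\pi[ww'e^{2\varrho R}]\le C\|w\|^2_{L^2(\bar\mu)}.$$

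**Step 5: The second term of (3).** For $h\in L^2(\bar\mu)$, put $\varphi_h(x)=\mathbb E_{\bar\mu}[K(x,X)h]$. Then $\langle\beta_N,h\rangle=\ell_N(\varphi_h)$. By (15) with $s=0$,
$$\varphi_h(x_i+t)-\varphi_h(x_i)=\frac{\mathbb E_i\big[(h'-\mathbb E_ih')\,e^{t\cdot(X'-x_i)}\big]}{M_i(t)}.$$
By (14) and Cauchy–Schwarz, this function has norm at most $3\operatorname{Var}_i(h')^{1/2}$.

Each $\ell_\Omega$ vanishes on constants. Averaging (13) over the samples in each cell thus gives
$$|\langle\beta_N,h\rangle|\le\frac3n\sum_iw_i\operatorname{Var}_i(h')^{1/2}\le3\|w\|_{L^2(\bar\mu)}\,\langle h,(I-\mathcal K^2)h\rangle^{1/2}.$$
Taking $h=(I-\mathcal K^2)^{-1}\beta_N$, we get
$$\langle\beta_N,(I-\mathcal K^2)^{-1}\beta_N\rangle\le9\|w\|^2_{L^2(\bar\mu)}.$$
Since $0\preceq\mathcal K\preceq I$, this bounds the second term of (3). ∎

### C.2 Proof of Theorem 6.2

Put $U=\nabla\psi(X)$, $N=J\xi-U$ and $\eta^2=\log n/(\delta nm)$, so that $\eta\le1$. The field $N$ is null, and $\mathbb E_\mu|N|^2\le M^2$.

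The event $\mathcal E$ of Proposition 6.1 fails with probability at most $n^{1-8/\delta}\le\delta/3$. By Markov's and Chebyshev's inequalities, with probability at least $1-\delta$ we have both
$$Q(N)\le CM^2\eta^2,\qquad\big|\mathbb E_{\bar\mu}|U|^2-\xi^\top\mathbf W\xi\big|\le M^2\sqrt{3/(\delta n)}\le CM^2\eta.$$

By (8) and Lemma 5.2, $|Q(U)-\mathbb E_{\bar\mu}|U|^2|\le b$, where $b=CL^2\gamma\log^2n$. Finally,
$$|Q(J\xi)-Q(U)|\le2\sqrt{(M^2+b)\,Q(N)}+Q(N)\le b+CM^2\eta .$$
Adding the three errors proves the theorem. ∎

### C.3 Proof of Proposition 6.3

In this subsection, we discard the pieces of rank greater than $k$ and write $\alpha=X_\sharp\mu_k$. A set that is thick for this measure is also thick for the original one.

Let $\mathcal T$ be the closure of smooth gradients in $L^2(\alpha;\mathbb R^q)$. Call $w\in\mathcal T^\perp$ *admissible* if it is bounded and vanishes outside a $k$-thick set. Admissible fields form a linear space.

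**Lemma C.1.** *Admissible fields are dense in $\mathcal T^\perp$, and $k$-thick sets exhaust $\alpha$.*

To deduce the proposition, let $v(X)$ be the conditional expectation of $V$ given $X$ under $\mu_k$. Choose an admissible $w$ within distance $\eta$ of the projection of $v$ onto $\mathcal T^\perp$. For a thick set $\Gamma$ outside which $w$ vanishes, put
$$u=v-w,\qquad N=w(X)+(V-v(X))\mathbf 1_\Gamma(X),\qquad E=(V-v(X))\mathbf 1_{\Gamma^c}(X).$$
All the required properties hold once $\alpha(\Gamma^c)$ is small enough. ∎

### C.4 Proof of Lemma C.1 for a Bounded Latent Space

The statement is unchanged when $\alpha$ is replaced by a comparable measure, since we can keep $w\alpha$ fixed. It is also unchanged under $\Psi$, which transports $w$ to $(D\Psi\,w)\circ\Psi^{-1}$. We may therefore assume that $\Psi$ is the identity and that the latent measure is Lebesgue measure.

Then $\alpha=\sum_j\rho_j\sigma_j$, where $\sigma_j$ is $r_j$-dimensional volume on the polytope $P_j=A_j(\mathcal Z_j)$. The weight $\rho_j(x)$ is proportional to the volume of the fiber $\mathcal Z_j\cap A_j^{-1}(x)$. We use two classical facts.

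- The weight $\rho_j$ is Lipschitz on $P_j$. Indeed, nonempty fibers of a polyhedron vary in a Lipschitz way in Hausdorff distance [Hoffman, 1952], and volume is Lipschitz on uniformly bounded convex sets.
- The function $\rho_j^{1/\bar q}$ is concave on $P_j$, by the Brunn–Minkowski inequality [Schneider, 2014].

Thus the sets $P_j^\delta=\{x\in P_j:\rho_j(x)\ge\delta\}$ are convex and $k$-thick. As $\delta\to0$, they cover the relative interior of $P_j$. This proves the exhaustion claim.

Say that functions converge *locally* if they converge in $L^1(\sigma_j|_{P_j^\delta})$ for all $j$ and all $\delta>0$.

Let $U\in\mathcal T^\perp$ be orthogonal to all admissible fields. By $L^1$–$L^\infty$ duality, $U$ lies in the $L^1(\alpha)$-closure of gradients on each set $\bigcup_jP_j^\delta$. A diagonal argument gives smooth $\varphi_l$ such that $\nabla\varphi_l\to U$ locally.

We will show that every square integrable local limit of gradients belongs to $\mathcal T$. This forces $U=0$ and proves the lemma.

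**Step 1: Reduction to bounded potentials.** Let $\mathcal W$ be the space of pairs $(u,U)\in L^\infty(\alpha)\times L^2(\alpha;\mathbb R^q)$ that are local limits of pairs $(\varphi_l,\nabla\varphi_l)$.

Suppose that $\nabla\varphi_l\to U$ locally. The Poincaré inequality on the convex sets $P_j^\delta$ gives constants $c_{l,j}$ such that $\varphi_l-c_{l,j}$ converges locally on $P_j$ to a function $u_j$.

Fix $M$, and take $\zeta\in C_c^\infty(\mathbb R;[0,1])$ with $\zeta=1$ on $[-M,M]$. Define
$$h_l(t)=\int_{-\infty}^t\Big(1-\prod_j\big(1-\zeta(s-c_{l,j})\big)\Big)\,ds .$$
These functions are uniformly bounded in $C^2$. Along a subsequence, $h_l(c_{l,j}+\cdot)$ therefore converges in $C^1$ on compact sets for each $j$.

It follows that $h_l(\varphi_l)$ and its gradient converge locally to a pair $(u^M,\kappa^MU)\in\mathcal W$. Here $0\le\kappa^M\le1$, and $\kappa^M=1$ holds $\sigma_j$-almost everywhere on $\{|u_j|<M\}$. Thus $\kappa^MU\to U$ in $L^2(\alpha)$ as $M\to\infty$.

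It now suffices to prove that $(u,U)\in\mathcal W$ implies $U\in\mathcal T$.

**Step 2: Induction over a stratification.** Choose finitely many hyperplanes such that every $P_j$ is an intersection of closed half-spaces bounded by them. They partition $\mathbb R^q$ into relatively open convex cells. Let $\Sigma_i$ be the union of the cells of dimension at most $i$. This set is closed, and $\Sigma_{-1}=\emptyset$. Consider the statement:

> $(\mathrm C_i)$ If $(u,U)\in\mathcal W$ vanishes near $\Sigma_i$, then $U\in\mathcal T$.

The statement $(\mathrm C_q)$ is trivial, and $(\mathrm C_{-1})$ is our goal. Assume $(\mathrm C_i)$, and let $(u,U)\in\mathcal W$ vanish near $\Sigma_{i-1}$.

The space $\mathcal W$ is stable under $(u,U)\mapsto(\zeta u,\zeta U+u\nabla\zeta)$ for smooth $\zeta$. We apply a partition of unity. The parts supported away from $\Sigma_i$ are handled by $(\mathrm C_i)$. So we may assume that the pair and its approximations are supported in a small neighborhood of a point $x_0$ of an $i$-dimensional cell.

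Choose orthogonal coordinates $(s,y)\in\mathbb R^i\times\mathbb R^{q-i}$ centered at $x_0$, in which this cell is locally $\{y=0\}$. For small $a$, the box $\{|s|,|y|<2a\}$ meets only hyperplanes through $x_0$. In this box, $\Sigma_i=\{y=0\}$, and each piece that is present has the form $\{y\in D_j\}$ for a closed convex cone $D_j$. We take the neighborhood above to be $\{|s|,|y|<a/2\}$.

**Step 3: Smoothing along the cell.** Concavity of $\rho_j^{1/\bar q}$ gives
$$c\,\rho_j(0,y)\le\rho_j(s,y)\le C\rho_j(0,y)\qquad\text{for }|s|,|y|\le a,\ y\in D_j.$$
In this region, $\alpha$ is therefore comparable to the product of $ds$ and a measure in $y$. Likewise, each $P_j^\delta$ lies between two sets of the form $\{y\in D_j,\ \rho_j(0,y)\ge\delta'\}$.

Mollification in $s$ thus preserves local convergence and approximates $U$ in $L^2(\alpha)$. We may assume that the pair and all the $\varphi_l$ have been convolved with one fixed mollifier in $s$.

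**Step 4: Removing the trace.** Call a piece *thin* if its mass in $\{|s|\le a,\ |y|\le t\}$ is $O(t^2)$.

A piece with $\dim D_j\ge2$ is thin, since $\rho_j$ is bounded. A piece with $\dim D_j=1$ and $\rho_j(x_0)=0$ is thin, since $\rho_j$ is Lipschitz. If $D_j=\{0\}$, then $x_0$ is in the relative interior of $P_j$, so $\rho_j(x_0)>0$.

Hence every piece that is not thin has $\rho_j(x_0)>0$, and its cone is $\{0\}$, a ray or a line. We may suppose that $a$ was chosen small enough for these weights to be bounded below in the box. On these pieces, local convergence is then convergence in $L^1(\sigma_j)$.

If all pieces are thin, go to Step 5. Otherwise, the traces $\varphi_l(\cdot,0)$ converge in $L^1(ds)$, already before mollification. This is immediate when $D_j=\{0\}$. For a ray with unit direction $e$, it follows from
$$\varphi_l(s,0)=-\int_0^a\partial_e\varphi_l(s,te)\,dt.$$
After mollification, the traces converge in $C^1$ to a smooth function.

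Fix a smooth cutoff $\zeta_0(y)$ that equals one near zero and is supported in $|y|<a/2$. Subtract $\varphi_l(s,0)\zeta_0(y)$ from $\varphi_l$. This changes $U$ by a smooth gradient, so we may assume that $\varphi_l(s,0)=0$. There are two consequences.

- On a piece with $D_j=\{0\}$, the field $U$ has no component in the $s$-directions.
- On each ray of a piece that is not thin, $u(s,te)=\int_0^tU(s,t'e)\cdot e\,dt'$. By Hardy's inequality, $u/|y|$ is square integrable there.

**Step 5: Cutting out the cell.** For small $t$, take smooth cutoffs $\zeta_t(y)\in[0,1]$ that vanish for $|y|\le t^2$, equal one for $|y|\ge t$, and satisfy
$$|\nabla\zeta_t|\le\frac{C}{|y|\log(1/t)}.$$
Then
$$\int u^2|\nabla\zeta_t|^2\,d\alpha\le\frac C{\log^2(1/t)}\int_{t^2\le|y|\le t}\frac{u^2}{|y|^2}\,d\alpha\longrightarrow0.$$
Indeed, a thin piece contributes $O(\log(1/t))$ to the last integral, because $u$ is bounded. Every other piece contributes $O(1)$ by Step 4.

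The pair $(\zeta_tu,\zeta_tU+u\nabla\zeta_t)$ belongs to $\mathcal W$ and vanishes near $\Sigma_i$. Applying $(\mathrm C_i)$ and letting $t\to0$ gives $U\mathbf 1_{\{y\ne0\}}\in\mathcal T$.

Only pieces with $D_j=\{0\}$ give mass to $\{y=0\}$, and on them $U$ is normal to the cell. For $g\in C_c^\infty(\mathbb R^i;\mathbb R^{q-i})$, the gradients of $(g(s)\cdot y)\,\zeta_0(y/t)$ are uniformly bounded and converge pointwise to $(0,g(s))\mathbf 1_{\{y=0\}}$. By density of such $g$, we conclude that $U\mathbf 1_{\{y=0\}}\in\mathcal T$.

This proves $(\mathrm C_{i-1})$ and completes the induction. ∎

### C.5 Proof of Lemma C.1 for a Gaussian Latent Law

Here $\alpha$ lives on the open cube $O=(-1,1)^q$.

**Reduction to compact support.** We first show that the fields in $\mathcal T^\perp$ with compact support in $O$ are dense in $\mathcal T^\perp$. Let $U\in\mathcal T^\perp$ be orthogonal to all of them. By duality, there are smooth $\varphi_l$ with $\nabla\varphi_l\to U$ in $L^2(\alpha)$ on each compact subset of $O$.

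Apply the truncation of Step 1 in C.4, using the Poincaré inequality for $\varphi_l\circ\Psi$ on compact convex subsets of the relative interior of each $A_j(\mathcal Z_j)$. This gives uniformly bounded smooth functions whose gradients converge to $\kappa^MU$ in $L^2(\alpha)$ on compact subsets of $O$.

Multiply these functions by a cutoff $\zeta_t$ that equals one for $|\Psi^{-1}x|\le t$ and vanishes for $|\Psi^{-1}x|\ge t+1$. We can choose it with $|\nabla\zeta_t|\le Ce^{Ct}$, so the Gaussian tail gives
$$\int|\nabla\zeta_t|^2\,d\alpha\le Ce^{Ct-ct^2}\to0.$$
Thus $\kappa^MU\in\mathcal T$. Letting $M\to\infty$ gives $U\in\mathcal T$, and hence $U=0$.

**Reduction to a bounded latent space.** Let $w\in\mathcal T^\perp$ have compact support $S\subset O$. Let $\alpha^b$ be the image under $T_\theta$ of Lebesgue measure on the polytopes $\mathcal Z_j\cap[-b,b]^{\bar q}$. Clearly $\alpha^b\le C_b\,\alpha$.

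For large $b$, we also have $\alpha\le C_b\,\alpha^b$ on $S$. To see this, note that by Hoffman's bound every nonempty fiber over $S$ contains a point $z_0$ with $|z_0|\le b/2$. By convexity, for $t\ge b/2$, the volume of the fiber within $B(z_0,t)$ is at most $(2t/b)^{\bar q}$ times its volume within $B(z_0,b/2)$. Integration against the Gaussian density proves the comparison.

Consequently, $w\alpha=w^b\alpha^b$ for a null field $w^b\in L^2(\alpha^b)$. By C.4, we can approximate $w^b$ by fields that are admissible for $\alpha^b$. Multiplying them by the bounded function $d\alpha^b/d\alpha$ gives fields that are admissible for $\alpha$ and converge to $w$ in $L^2(\alpha)$.

Finally, the thick sets of the measures $\alpha^b$ are thick for $\alpha$, and they exhaust $\alpha$ as $b\to\infty$. ∎
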